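# Simpler Theory Revision with Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does it take to repair a nearly correct Horn sentence? Goldsmith and Sloan showed that a sentence with $m$ clauses that needs $e$ deletions can be revised with $O(m^3e)$ membership and equivalence queries, whatever the number of variables. We prove this from first principles, with an algorithm that has no subroutines and an analysis that has two short lemmas. The bound improves to $O(m^2e)$. The same plan gives a short proof of their second result, on revising 2-term monotone DNF with additions and deletions, and lowers that bound from $O(e^3\log n)$ to $O(e\log n)$, where $n$ is the number of variables.

## 1. INTRODUCTION

Suppose a neighbor leaves you in charge of her greenhouse, with these rules:

(*Hot* AND *Sunny* → *VentOpen*) AND (*VentOpen* AND *HeaterOn* → FALSE).

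You obey them, yet she complains that you kept the vent shut on a hot, cloudy day. You could question her about greenhouses from the beginning. It would be quicker to find out that the word *Sunny* should be struck from the first rule.

Making such repairs is the task of *theory revision*. In the query model of Sloan and Turán [9], the cost of a repair should be governed by the number of errors and should depend very little on the number of variables. The main theorem of Goldsmith and Sloan [5, Theorem 5] achieves this for Horn sentences in the deletions-only model, with $O(m^3e)$ queries.

Their algorithm has three subroutines, an intersection operator that depends on the current hypothesis, and "meta-clauses" whose sets of heads both grow and shrink. We replace this apparatus by three observations.

1. When an example is cut down to the body of an initial clause, we can keep *all* of its head variables. There are at most $m$ of them, and keeping them ensures that the cut falsifies no new clause.
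2. Heads need no bookkeeping. We can add every candidate clause and let positive counterexamples remove the wrong ones.
3. If a stored example falsifies a clause, then so did one of the counterexamples it was built from. Looking at the moment that counterexample arrived replaces an induction over the different kinds of update.

Section 3 gives the resulting proof. Section 4, which is independent of it, treats the DNF results of the same paper [5, Theorem 6 and Corollary 7]. Neither section assumes any earlier result on learning or revision.

### 1.1 Details of the model

We use the model of [5]. There, an equivalence query in the Horn case must be a Horn sentence, but may have several clauses corresponding to one initial clause. Our queries are of this kind, and each of their clauses is a subclause of an initial clause. Our algorithms are not told $e$.

The Horn algorithm finds a sentence equivalent to the target in polynomial time. The model also asks that the final answer be written as a revision of the initial sentence. This rewriting takes no queries, so it does not affect the theorem. We do it by exhaustive search, and Proposition 4 shows that no algorithm in this model can deliver that form in polynomial time unless P = NP.

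### 1.2 Related work

The closest work is [5] and its journal treatment by Goldsmith, Sloan, Szörényi, and Turán [7]. From [5] we take the idea of intersecting negative examples with initial clause bodies while protecting certain heads.

Like [5], we build on the Horn learning algorithm of Angluin, Frazier, and Pitt [1]. The ordered list of negative examples, the rule of refining the first suitable entry, and the ordering property in Lemma 2 are theirs. Arias and Balcázar [2] simplified the analysis of that algorithm by means of the Guigues–Duquenne basis. Our argument uses no canonical basis. Discarding the candidate clauses that positive examples refute goes back to Valiant [11].

Goldsmith, Sloan, and Turán [8] already showed that monotone DNF with more than two terms can be revised efficiently. What Section 4 offers is a short proof, which never guesses the revision distance or the correspondence between initial and target terms. Binary search for a necessary variable is standard in attribute-efficient learning [3, 10] and is also used in [5].

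### 1.3 Unrelated work

*Belief* revision for Horn theories [4] asks how a theory should rationally absorb a given new statement. Despite the name, it involves no hidden target and no oracles.

## 2. DEFINITIONS AND NOTATION

We identify an assignment to the $n$ variables with the set of variables it makes true. Clause bodies and monotone terms are also sets of variables.

A *Horn clause* is written $B\to g$, where $B$ is its *body* and its *head* $g$ is a variable or the constant $\mathbf F$. No assignment contains $\mathbf F$. An assignment $x$ *covers* the clause if $B\subseteq x$, and *falsifies* it if in addition $g\notin x$. A *Horn sentence* is a conjunction of Horn clauses.

An assignment is *positive* if it satisfies the target and *negative* otherwise. The membership query $\mathrm{MQ}(x)$ returns 1 or 0 accordingly. The equivalence query $\mathrm{EQ}(h)$ returns "Correct" if $h$ is equivalent to the target, and otherwise returns an assignment on which they differ.

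In the *deletions-only* model, an edit fixes one occurrence of a variable to 0 or 1. In a Horn sentence, this removes a variable from a body, turns a head into $\mathbf F$, or removes a clause. In the *general* model for monotone DNF, an edit may also add a variable to a term. A *revision* of the initial formula $\varphi_0$ is a formula obtained from it by edits. The target is promised to be equivalent to a revision, and the *revision distance* $e$ is the least number of edits needed.

## 3. REVISING HORN SENTENCES

Let
$$\varphi_0=\bigwedge_{i=1}^m (B_i\to u_i),$$
and let $H$ be the set of variables among the heads $u_i$, so that $|H|\le m$.

For the analysis, fix a representation of the target obtained by $e$ edits. If clause $j$ survives these edits, write its final form as $C_j=(A_j\to g_j)$. Then $A_j\subseteq B_j$ and $g_j\in\{u_j,\mathbf F\}$. Let $E$ be the set of indices of the clauses that survive but are changed. We have
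$$|E|\le\min(m,e),\qquad \sum_{j\in E}|B_j\setminus A_j|\le e. \tag{1}$$

The algorithm keeps a hypothesis $h$ and an ordered list of *slots*, each holding an assignment.

**Algorithm 1** TRIMHORN. Revises the Horn sentence $\varphi_0$.

```
 1: h = φ0; the list of slots is empty
 2: while (x = EQ(h)) ≠ "Correct" do
 3:   if x falsifies h then {x is positive}
 4:     delete from h every clause that x falsifies
 5:   else {x is negative}
 6:     look for the first slot s with s ⊈ x and MQ(s ∩ x) = 0
 7:     if there is one then s = s ∩ x, else append a new slot s = x
 8:     for i = 1, ..., m do
 9:       if MQ(s ∩ (B_i ∪ H)) = 0 then s = s ∩ (B_i ∪ H)
10:     add (s ∩ B_i → u_i) and (s ∩ B_i → F) to h, for every i
11: return h
```

We say that Line 7 *files* $x$ in the slot $s$, and that Lines 8–9 *trim* the slot. Three facts can be read from the code:

- Slots are always negative and never grow.
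- Trimming removes no variable of $H$.
- A clause implied by the target is never deleted from $h$, because positive examples satisfy it.

The two lemmas concern the slots at the end of any iteration of the while loop.

**LEMMA 1.** *If a slot $s$ falsifies $C_j$, then $s\subseteq B_j\cup H$.*

PROOF. Consider the most recent trimming of this slot, and let $y$ be the set queried in Line 9 for $i=j$. The slot contained $A_j$ at that time, and $A_j\subseteq B_j$, so $A_j\subseteq y$. Also $y\cap H=s\cap H$, so $g_j\notin y$. Thus $y$ is negative, and the slot was set to $y$. Hence $s\subseteq y\subseteq B_j\cup H$. □

**LEMMA 2.** *If a slot $s$ falsifies $C_j$, then $j\in E$, and $s$ is the first slot in the list that covers $C_j$.*

PROOF. Every counterexample filed in this slot contains $s$, and hence $A_j$. A variable of $H$ is missing from $s$ only if it is missing from one of these counterexamples. So one of them, say $x$, falsifies $C_j$. (If $g_j=\mathbf F$, all of them do.)

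When $x$ arrived, it satisfied $h$. Unchanged initial clauses never leave $h$, so $j\in E$.

Suppose that an earlier slot covers $C_j$. When $x$ arrived, that slot already existed and held some $t\supseteq A_j$. The set $t\cap x$ falsifies $C_j$, so Line 6 can have passed over that slot only because $t\subseteq x$. Therefore $x$ falsifies the clause
$$t\cap B_j\to g_j .$$
Line 10 added this clause to $h$ when that slot took the value $t$. It is implied by $C_j$, since $A_j\subseteq t\cap B_j$, so it was still in $h$ when $x$ arrived. This contradicts the fact that $x$ satisfied $h$. □

**THEOREM 3.** *A Horn sentence with $m$ clauses, at revision distance $e$ from the target in the deletions-only model, can be revised with at most $16m^2e+1$ queries.*

PROOF. Run TRIMHORN. Each slot falsifies some target clause. By Lemma 2, that clause has its index in $E$ and is falsified by no other slot. So there are at most $|E|$ slots.

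Fix a slot. By the two lemmas, each value $s$ that it holds at the end of an iteration satisfies
$$A_j\setminus H\ \subseteq\ s\setminus H\ \subseteq\ B_j\setminus H\qquad\text{for some } j\in E.$$
By (1), the number $|s\setminus H|$ therefore has at most $\sum_{j\in E}(|B_j\setminus A_j|+1)\le 2e$ possible values. Each filing after the first shrinks the slot strictly. It thus lowers $|s\setminus H|$, which can happen at most $2e-1$ times, or lowers $|s\cap H|$, which can happen at most $m$ times. So the slot receives at most $m+2e$ counterexamples, and the total number of negative counterexamples is
$$N\le |E|\,(m+2e)\le 3me .$$

A negative counterexample costs one equivalence query and at most $2m$ membership queries, and it adds at most $2m$ clauses to $h$. A positive counterexample costs one query and deletes a clause that the target does not imply. That clause either came from Line 10 or is one of the at most $e$ initial clauses that do not survive. So there are at most $2mN+e$ positive counterexamples. Counting the last equivalence query, the algorithm halts after at most
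$$(2m+1)N+(2mN+e)+1\le 16m^2e+1$$
queries.

At that point $h$ is equivalent to the target. To output a revision of $\varphi_0$, search its finitely many revisions for one equivalent to $h$. This uses no queries. □

The proof of the main theorem is now complete. We add two comments on resources other than queries.

First, the proof needs only the initial clauses and the clauses generated by the *current* value of each slot. If each slot's old clauses are discarded when it changes, then $h$ never has more than $2m^2+m$ clauses.

Second, since $e\le m(n+1)$, TRIMHORN runs in time polynomial in $m$ and $n$. The final search need not, and the next proposition shows that this is inherent in the form of the output.

**PROPOSITION 4.** *Unless P = NP, no algorithm using membership queries and Horn equivalence queries always outputs a revision of $\varphi_0$ equivalent to the target in time polynomial in $m$ and $n$.*

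PROOF. Given a loopless digraph on a set $V$ of $n\ge2$ vertices, let $\varphi_0$ have one clause for each $v\in V$, with head $v$ and with the in-neighbors of $v$ as its body. Let $\psi=\bigwedge_{u\ne v}(u\to v)$, whose only models are $\emptyset$ and $V$. The arcs of any Hamiltonian cycle form a revision of $\varphi_0$ equivalent to $\psi$.

Conversely, a revision equivalent to $\psi$ has no empty body and no head $\mathbf F$. Each singleton must falsify one of its at most $n$ clauses, so its bodies are exactly the $n$ singletons. Its clauses are therefore arcs $u\to\pi(u)$ for a permutation $\pi$ of $V$. The vertex set of each cycle of $\pi$ is a model, so $\pi$ is a Hamiltonian cycle.

Both oracles for $\psi$ can be simulated in polynomial time, the equivalence oracle by forward chaining. Running the supposed algorithm up to its time bound and checking its output would thus decide Hamiltonicity. □

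## 4. REVISING MONOTONE DNF FORMULAS

Now let $\varphi_0=T_1\vee\dots\vee T_m$ be a monotone DNF, and allow additions as well as deletions. Fix a representation of the target obtained by $e$ edits. If term $j$ survives, call its final form $G_j$, and put
$$e_j=|G_j\setminus T_j|+|T_j\setminus G_j|.$$
Then $\sum_j e_j\le e$.

We again file each counterexample in a slot and trim that slot against every part of $\varphi_0$. This time the slots are positive examples, and the hypothesis $h$ is their disjunction. A trim may fail because the target term has acquired new variables. In that case binary search finds one necessary variable, which we record in a set $K$ belonging to the slot and protect from then on.

**Algorithm 2** TRIMDNF. Revises the monotone DNF $\varphi_0$.

```
 1: if EQ(φ0) = "Correct" then return φ0
 2: the list of slots is empty {so h is FALSE}
 3: while (x = EQ(h)) ≠ "Correct" do
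 4:   look for the first slot (s, K) with MQ(s ∩ x) = 1
 5:   if there is one then s = s ∩ x, else append a new slot (s, K) = (x, ∅)
 6:   for i = 1, ..., m do
 7:     let y_0 = s ∩ (T_i ∪ K), and list s \ y_0 as v_1, ..., v_r
 8:     by binary search, find the least p in {0, ..., r} such that
          y_p = y_0 ∪ {v_1, ..., v_p} is positive
 9:     s = y_p; if p > 0 then add v_p to K
10: return h
```

The slots stay positive and the target is monotone, so $h$ always implies the target. Hence every counterexample in Line 3 is positive and contains no slot. The search in Line 8 is valid because $y_r=s$ is positive and the target is monotone.

**LEMMA 5.** *A slot with $G_j\subseteq s$ has received at most $e_j+1$ counterexamples.*

PROOF. Slots never grow, so this slot has always contained $G_j$. Whenever a variable $v_p$ entered its set $K$, we had $G_j\subseteq y_p$ while $y_p\setminus\{v_p\}$ was negative, so $v_p\in G_j$. Thus $K\subseteq G_j$ throughout.

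Each filing is followed by a search with $i=j$. If that search returns $p>0$, it puts a new element of $G_j\setminus T_j$ into $K$. So at most $|G_j\setminus T_j|$ filings precede the first one for which it returns $p=0$. After that one,
$$G_j\subseteq s\subseteq T_j\cup G_j .$$
Each later filing shrinks $s$ strictly, so there are at most $|T_j\setminus G_j|$ more. □

**THEOREM 6.** *In the general model,* TRIMDNF *revises an $m$-term monotone DNF at revision distance $e$ in polynomial time, using $O(m(m+e)\log n)$ queries. All of its hypotheses are revisions of $\varphi_0$.*

PROOF. A counterexample $x$ opens a new slot only if no target term lies in both $x$ and an existing slot. Since slots never grow, no two slots ever contain the same target term. Each contains some target term, so there are at most $m$ slots. Every monotone DNF with at most $m$ terms is a revision of $\varphi_0$ in the general model, so in particular $h$ is.

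By Lemma 5, the loop handles at most $\sum_j(e_j+1)\le e+m$ counterexamples. Each takes polynomial time, one equivalence query, and at most $m+m\lceil\log_2(n+1)\rceil$ membership queries. □

**COROLLARY 7.** *In the general model, a 2-term monotone DNF at revision distance $e\ge1$ can be revised with $O(e\log n)$ queries. If $e=0$, one query suffices.*

PROOF. Take $m=2$ in Theorem 6. Line 1 handles $e=0$. □

## 5. CONCLUSIONS, FUTURE WORK

Both results of [5] follow from one plan: intersect each counterexample with the first stored example that accepts it, and trim the result against every part of the initial theory. The algorithm never has to decide which part is the relevant one. That choice is made only in the analysis.

We do not know whether the factor $m^2$ in Theorem 3 can be lowered to $m$ with hypotheses of the same kind. Another natural step is to combine the protected heads of Section 3 with the binary search of Section 4, in order to revise Horn sentences with additions. Goldsmith and Sloan [6] solved that problem for depth-1 acyclic sentences and for definite sentences with unique heads.

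## 6. REFERENCES

[1] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[2] M. Arias and J. L. Balcázar. Construction and learnability of canonical Horn formulas. *Machine Learning*, 2011. doi:10.1007/s10994-011-5248-5.

[3] A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *J. Comput. Syst. Sci.*, 50(1):32–40, 1995.

[4] J. P. Delgrande and P. Peppas. Belief revision in Horn theories. *Artificial Intelligence*, 218:1–22, 2015.

[5] J. Goldsmith and R. H. Sloan. More theory revision with queries (extended abstract). In *Proc. 32nd Annu. ACM Sympos. Theory Comput.*, 2000.

[6] J. Goldsmith and R. H. Sloan. New Horn revision algorithms. *Journal of Machine Learning Research*, 6:1919–1938, 2005.

[7] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156(2):139–176, 2004.

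[8] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47:257–295, 2002.

[9] R. H. Sloan and G. Turán. On theory revision with queries. In *Proc. 12th Annu. Conf. on Comput. Learning Theory*, pages 41–52, 1999.

[10] R. Uehara, K. Tsuchida, and I. Wegener. Optimal attribute-efficient learning of disjunction, parity, and threshold functions. In *Computational Learning Theory: EuroCOLT '97*, pages 171–184. Springer-Verlag, 1997.

[11] L. G. Valiant. A theory of the learnable. *Commun. ACM*, 27(11):1134–1142, 1984.
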